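# Doubly exponentially many minimal convex neural codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In how many ways can a neural code be made convex? A code realized by convex open sets remains so realizable when non-maximal codewords are added. The convex codes with a given simplicial complex are therefore determined by the inclusion-minimal ones. Lienkaemper, Shiu, and Woodstock found a complex on five vertices whose minimal convex code is not unique. We determine how far this failure of uniqueness can go. For all sufficiently large $n$, an explicit complex with $n$ vertices and 32 facets has at least $2^{c2^n}$ minimal convex codes, where $c>0$ is an absolute constant. There are at most $2^{2^n}$ codes on $n$ neurons, so this is optimal up to the value of $c$. The same bound holds for the number of minimal obstructions to convexity. Moreover, a single minimal convex code, or a single minimal obstruction, can contain a positive fraction of all $2^n$ possible codewords.

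**Keywords:** neural code, convex, local obstruction, simplicial complex, order complex, antichain

**MSC codes:** 05E45, 52A20, 05D05, 92C20

## 1 Introduction

A place cell in the hippocampus is active when an animal occupies a particular, roughly convex, part of its surroundings. Recording which groups of cells are active together produces a *neural code*. A code is *convex* if it arises in this way from convex open sets in some Euclidean space. One would like to recognize such codes from their combinatorics alone.

The standard approach sorts codes by their simplicial complexes. A convex code has no *local obstructions*, which means that it contains certain faces dictated by its complex [3, 6]. This condition is also sufficient for complexes with at most four vertices [3] or at most three facets [9]. Each such complex has a unique smallest convex code. Lienkaemper, Shiu, and Woodstock [11] showed that both sufficiency and uniqueness fail for a complex with five vertices and four facets.

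They also observed that, by a monotonicity theorem of Cruz *et al.* [2], classifying convex codes amounts to listing the *minimal* convex codes of each complex. In addition, they asked for a description of the obstructions that lie beyond the local ones [11, §6]. Further obstructions have since been found, including sunflowers [7], order-forcing [8], and wheels [14], and recognizing convex codes is NP-hard [10]. We study the size of the proposed classification.

**Question 1.1.** How many minimal convex codes can a complex on $n$ vertices have?

**Question 1.2.** How many codewords can a minimal convex code have? Is there a bound in terms of the number of facets?

**Question 1.3.** Call a set of faces an *obstruction* if its absence from a code rules out convexity. How many minimal obstructions can a complex have, and how large can they be?

We answer each question up to a constant factor, which for the two counts appears in the exponent. All the answers come from one complex $\Delta_n$ with 32 facets and hold for sufficiently large $n$ (Corollary 3.3).

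For Question 1.1, disjoint copies of the example in [11] give $2^{\Omega(n)}$ minimal convex codes, and we know of no larger count in the literature. We show that the maximum is $2^{\Theta(2^n)}$. The reason is that some code on $\Delta_n$ can be made convex by $\Omega(2^n)$ independent choices, each between two codewords (Theorem 3.2).

For Question 1.2, the intersections of facets always form a convex code [2], so $\Delta_n$ has a convex code of bounded size. Nevertheless, it also has minimal convex codes with $\Theta(2^n)$ codewords.

For Question 1.3, a local obstruction consists of a single face. In contrast, $\Delta_n$ has $2^{\Theta(2^n)}$ minimal obstructions that each consist of $\Theta(2^n)$ faces.

The proof has three steps. Section 4 uses the geometry behind [11, Lemma 3.2] to build codes that are convex exactly when a certain sphere is null-homotopic. Section 5 shows how one such sphere can test many conditions at once. A single application tests only an antichain of conditions, and an antichain has just $O(2^n/\sqrt n)$ members. Section 6 recovers the missing factor $\sqrt n$ by nesting three applications.

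The last step rests on a phenomenon found by Füredi, Kahn, and Kleitman [4]: the shadow of an antichain can cover a positive fraction of the Boolean lattice. We prove the variant we need by a random construction of the kind used by Talagrand [15].

## 2 Background

### 2.1 Neural codes

A *code* on a finite set of *neurons* is a family of subsets, called *codewords*, that includes $\emptyset$. We abbreviate $\{3,4,5\}$ to $345$. Given one set $U_i\subseteq\mathbb R^D$ for each neuron, the codeword of a point $p$ is $\{i: p\in U_i\}$. The sets *realize* the family of all codewords of points. A code is *convex* if it is realized by convex open sets, for some $D$. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$.

The complex $\Delta(\mathcal C)$ consists of all subsets of codewords of $\mathcal C$. If $\Delta(\mathcal C)=\Delta$, then $\mathcal C$ is a code *on* $\Delta$. Such a code has a *local obstruction* if it omits a nonempty intersection $\sigma$ of facets whose link $\{\tau:\tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta\}$ is not contractible.

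Part 1 of the next result is from [3, 6]. Parts 2 and 3 are [2, Theorems 1.2 and 1.3].

**Proposition 2.1.** *Let $\mathcal C$ be a code on $\Delta$.*

1. *If $\mathcal C$ is convex, then it has no local obstructions.*
2. *If $\mathcal C$ contains all intersections of facets of $\Delta$, then it is convex.*
3. *If $\mathcal C$ is convex and $\mathcal C\subseteq\mathcal C'\subseteq\Delta$, then $\mathcal C'$ is convex.*

**Definition 2.2.** A *minimal convex code* of $\Delta$ is an inclusion-minimal element among the convex codes on $\Delta$. An *obstruction* of $\Delta$ is a set $\mathcal O$ of nonempty, non-maximal faces such that $\Delta\setminus\mathcal O$ is not convex.

By Proposition 2.1(3), a code on $\Delta$ is convex if and only if it meets every obstruction. The minimal obstructions are the complements of the maximal non-convex codes on $\Delta$.

**Example 2.3.** The code
$$\mathcal C^\star=\{\mathbf{2345},\mathbf{123},\mathbf{134},\mathbf{145},13,14,23,34,45,3,4,\emptyset\}$$
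is the smallest code on its complex with no local obstructions. The only intersection of facets that it omits is $1$. It is not convex, but $\mathcal C^\star\cup\{1\}$ is [11, §§2–3].

Now intersect the following subsets of the plane with a large open disc:
$$U_1=\{y>1\},\qquad U_3=\{x<1\},\qquad U_4=\{x>0\},$$
$$U_2=\{x<1,\ 2y<1-x\},\qquad U_5=\{x>0,\ 2y<1+x\}.$$
Within the disc, the codewords are $3,13,23,123$ for $x\le0$; they are $34,134,345,2345$ for $0<x<1$; and they are $4,14,45,145$ for $x\ge1$. Hence $\mathcal C^\star\cup\{345\}$ is convex, and by symmetry so is $\mathcal C^\star\cup\{234\}$.

Thus $\Delta(\mathcal C^\star)$ has at least three minimal convex codes. This slightly corrects [11, Remark 3.5], which lists $\mathcal C^\star\cup\{234,345\}$ as minimal.

### 2.2 Order complexes

For a finite poset $P$, let $\|P\|$ denote its order complex. A point of $\|P\|$ is a formal convex combination of elements of $P$ whose support is a chain. An order-preserving map induces a continuous map, which we denote by the same letter. We use the following standard facts; see [1, §10] for the first two.

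- **Order homotopy.** Order-preserving maps $f,g:P\to P'$ with $f\le g$ pointwise are homotopic.
- **Carrier lemma.** Assign a contractible subspace $C(\tau)$ of a space to each nonempty face $\tau$ of a finite simplicial complex, preserving inclusions. Any two maps that send each $\tau$ into $C(\tau)$ are homotopic.
- **Homotopy extension.** If a map on a subcomplex extends to the whole complex, then so does every map homotopic to it.

A *tower of height $d$* is a poset with $d$ levels of two incomparable elements each, in which every element lies below all elements of higher levels. Sending level $i$ to plus and minus the $i$th basis vector identifies its order complex with the boundary of the cross-polytope in $\mathbb R^d$.

## 3 A complex with doubly exponentially many minimal convex codes

Our complex is obtained from $\Delta(\mathcal C^\star)$ by enlarging one facet and then taking the join with the boundary of a simplex.

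**Definition 3.1.** Let $[5]=\{1,\dots,5\}$, $A$, and $B$ be disjoint finite sets with $|A|\ge2$. For $j\in A$, put $A_j=A\setminus\{j\}$. Let $\Delta(A,B)$ be the complex with the $4|A|$ facets
$$2345\cup B\cup A_j,\qquad 123\cup A_j,\qquad 134\cup A_j,\qquad 145\cup A_j\qquad(j\in A).$$
Write $\Delta_n$ for this complex when $|A|=8$ and $|B|=n-13$.

**Theorem 3.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, the following hold for some integer $k\ge c2^n$.*

1. *There are a code $\mathcal C$ on $\Delta_n$ with no local obstructions and $k$ disjoint pairs of faces in $\Delta_n\setminus\mathcal C$ with this property: for every set $\mathcal E$ of these $2k$ faces, $\mathcal C\cup\mathcal E$ is convex if and only if $\mathcal E$ meets every pair.*
2. *There are a code $\mathcal C'$ on $\Delta_n$ with no local obstructions and $k$ disjoint pairs of faces in $\Delta_n\setminus\mathcal C'$ with this property: for every set $\mathcal E$ of these $2k$ faces, $\mathcal C'\cup\mathcal E$ is convex if and only if $\mathcal E$ contains both members of some pair.*

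The proof occupies Sections 4–6. We first deduce the answers to our questions.

**Corollary 3.3.** *For all sufficiently large $n$, the complex $\Delta_n$ has at least $2^{c2^n}$ minimal convex codes that each have at least $c2^n$ codewords. It also has at least $2^{c2^n}$ minimal obstructions that each have at least $c2^n$ faces.*

*Proof.* In Theorem 3.2(1), let $\mathcal E$ consist of exactly one face from each pair. Choose a minimal convex code $\mathcal M\subseteq\mathcal C\cup\mathcal E$ of $\Delta_n$. The code $\mathcal C\cup(\mathcal M\cap\mathcal E)$ contains $\mathcal M$, so it is convex. Hence $\mathcal M\cap\mathcal E$ meets every pair, and $\mathcal M\setminus\mathcal C=\mathcal E$. The $2^k$ choices of $\mathcal E$ therefore give distinct minimal convex codes, each of size at least $k$.

Choose $\mathcal E$ in the same way in Theorem 3.2(2), and extend $\mathcal C'\cup\mathcal E$ to a maximal non-convex code $\mathcal M'$ on $\Delta_n$. By monotonicity, $\mathcal M'$ contains no whole pair, so it meets the union of the pairs exactly in $\mathcal E$. The sets $\Delta_n\setminus\mathcal M'$ are thus $2^k$ distinct minimal obstructions, each of size at least $k$. ∎

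## 4 Codes whose convexity is decided by a null-homotopy

Let $P_A$ be the poset of nonempty proper subsets of $A$. Let $T\subseteq\mathbb R^A$ be the standard simplex, and put $T_J=\{t\in T:t_j=0\text{ for all }j\in J\}$. We identify $\|P_A\|$ with $\partial T$ by sending $J$ to the barycenter of $T_J$. Then $T_J$ is the order complex of $\{J'\in P_A:J'\supseteq J\}$.

Let $Q\subseteq2^B$ be ordered by inclusion, and let $\iota:P_A\to Q$ be order-preserving. With the convention $\iota(\emptyset)=\emptyset$, define
$$\mathcal C(Q,\iota)=\{\sigma\in\Delta(A,B):\sigma\cap[5]\in\mathcal C^\star\}\ \cup\ \{345\cup J\cup\rho:\ J\subsetneq A,\ \rho\in Q,\ \iota(J)\subseteq\rho\}.$$

**Theorem 4.1.** *The code $\mathcal C(Q,\iota)$ is a code on $\Delta(A,B)$ with no local obstructions. It is convex if and only if $\iota:\partial T\to\|Q\|$ is null-homotopic.*

We need a one-sided form of [11, Lemma 3.2] that locates the forced codeword.

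**Lemma 4.2.** *Let $W_1,W_2,W_3$ be convex open sets with $K:=W_1\cap W_2\subseteq W_3$. Let $o\in K$. Suppose that $p_2\in W_2\setminus K$ is a convex combination, with positive coefficients, of $p_1\in W_1$ and $p_3\in W_3$. Then the unique point $q$ of $\partial K$ on the segment $[o,p_2]$ lies in $(W_2\cap W_3)\setminus W_1$.*

*Proof.* We have $q\in W_2$ and $q\notin K$, so $q\notin W_1$. Expand $q$ as a convex combination of $o,p_1,p_3$. The coefficient of $p_3$ lies in $(0,1)$, so $q$ lies strictly between $p_3$ and a point $p\in[o,p_1]\subseteq W_1$.

Since $q$ is in the closure of $W_1$, we have $[p,q)\subseteq W_1$. A point $q'\in[p,q)$ close enough to $q$ also lies in $W_2$, and hence in $W_3$. Therefore $q\in[q',p_3]\subseteq W_3$. ∎

*Proof of Theorem 4.1.* The code lies in $\Delta(A,B)$ and contains its facets. An intersection of facets that it omits has the form $1\cup J$ with $J\subsetneq A$. The link of this face is a join in which one factor is the path with edges $23,34,45$. So the link is contractible, and there are no local obstructions.

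**Convexity gives a null-homotopy.** Let $(U_i)$ be a convex realization. The definition of the code gives
$$U_1\subseteq U_3\cup U_4,\qquad K:=U_2\cap U_4=U_{2345},\qquad K\cap U_1=\emptyset.$$
For each $j\in A$, choose $o^j\in U_{2345\cup A_j}$, $p_1^j\in U_{123\cup A_j}$, and $p_3^j\in U_{145\cup A_j}$. The segment $[p_1^j,p_3^j]$ is covered by the open sets $U_3,U_4$ and meets both. It therefore contains a point $p_2^j\in U_{134\cup A_j}$. This point is not an endpoint, because $1234$ and $1345$ are not faces.

For $t\in T$, put $o(t)=\sum t_jo^j\in K$ and $p_2(t)=\sum t_jp_2^j\in U_{134}$. Collecting terms expresses $p_2(t)$ as a convex combination, with positive coefficients, of a point of $U_2$ and a point of $U_5$. Let $q(t)$ be the point of $\partial K$ on $[o(t),p_2(t)]$. The function $q$ has compact graph, so it is continuous.

Lemma 4.2, applied to $U_2,U_4,U_5$, gives $q(t)\in U_{45}\setminus U_2$. By convexity, $q(t)\in U_3$, and $q(t)\in U_j$ whenever $t_j=0$. Hence the codeword of $q(t)$ meets $[5]$ in $345$, and it meets $B$ in a set $\rho(t)\in Q$ satisfying
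$$\rho(t)\supseteq\iota(J)\qquad\text{for }t\in T_J.\tag{1}$$
Since the $U_i$ are open, we also have $\rho(t')\supseteq\rho(t)$ for all $t'$ near $t$.

For each value $\rho$ of this function, let $X_\rho\subseteq T$ be its preimage. Let $O_\rho$ be the set of $t\in T$ such that

- $\operatorname{dist}(t,X_\rho)<\operatorname{dist}(t,X_{\rho'})$ for every value $\rho'$ incomparable with $\rho$, and
- $t\notin T_J$ whenever $\iota(J)\not\subseteq\rho$.

The set $O_\rho$ is open. It contains $X_\rho$, by (1) and the sentence following it. Sets with incomparable indices are disjoint. A partition of unity subordinate to this cover therefore defines a map $f:T\to\|Q\|$.

Both $f$ and $\iota$ send $T_J$ into the order complex of $\{\rho\in Q:\rho\supseteq\iota(J)\}$, which is a cone. By the carrier lemma, $\iota$ is homotopic to $f|_{\partial T}$, so it is null-homotopic.

**A null-homotopy gives convexity.** We bend the realization in Example 2.3 along a paraboloid. The use of curvature to make room for extra codewords goes back to [2, Lemma 3.1].

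Extend $\iota$ to $f:T\to\|Q\|$. Extend $f$ further to the hyperplane $H=\{\sum t_j=1\}$ by composing with the retraction that replaces negative coordinates by zero and rescales. Put $J(t)=\{j:t_j<0\}\subsetneq A$. Every element of the support of $f(t)$ contains $\iota(J(t))$.

The open sets $\{t:\rho\in\operatorname{supp}f(t)\}$, for $\rho\in Q$, cover $H$. Let $(\psi_\rho)$ be a smooth partition of unity subordinate to them. For $i\in B$, put $\phi_i=\sum_{\rho\ni i}\psi_\rho$. At each $t$, the sets $\rho$ with $\psi_\rho(t)>0$ form a chain. For $0<\eta<1$, the set $\{i:\phi_i(t)>\eta\}$ is the largest member $\rho$ of this chain with $\sum_{\rho'\supseteq\rho}\psi_{\rho'}(t)>\eta$. In particular,
$$\iota(J(t))\subseteq\{i\in B:\phi_i(t)>\eta\}\in Q\qquad(0<\eta<1).\tag{2}$$

Let $\Omega$ be an open ball in $H$ containing $T$. Choose $R>0$ so large that every function $R|t|^2-\phi_i(t)$ is convex on $\Omega$. On $\mathbb R^2\times\Omega$, with coordinates $(x,y,t)$, put $\eta=y+R|t|^2$ and define
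$$U_1=\{y>1\},\qquad U_3=\{x<1\},\qquad U_4=\{x>0\},$$
$$U_2=\{x<1,\ 2\eta<1-x\},\qquad U_5=\{x>0,\ 2\eta<1+x\},$$
$$U_j=\{t_j<0\}\quad(j\in A),\qquad U_i=\{\eta<\phi_i(t)\}\quad(i\in B).$$
These sets are convex and open in $\mathbb R^2\times H$.

Since $\eta\ge y$, the three cases of Example 2.3 show that every codeword meets $[5]$ in a member of $\mathcal C^\star\cup\{345\}$. No codeword contains all of $A$. No codeword contains both $1$ and an element of $B$, because $\phi_i\le1$. So every codeword lies in $\Delta(A,B)$.

If a codeword meets $[5]$ in $345$, then $0<x<1$ and $1-x\le2\eta<1+x$. Hence $0<\eta<1$, and (2) applies. The realized code is therefore contained in $\mathcal C(Q,\iota)$.

Finally, every facet occurs. Given $j$, choose $t\in\Omega$ with $J(t)=A_j$. With $y=2$, the choices $x\ll0$, $x=\frac12$, and $x\gg0$ give $123\cup A_j$, $134\cup A_j$, and $145\cup A_j$. With $x=\frac12$ and $y\ll0$, we get $2345\cup B\cup A_j$. Proposition 2.1(3) completes the proof. ∎

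## 5 Testing many intervals with one sphere

We now build posets to use in Theorem 4.1. Fix a finite set $N$, and call its subsets *addresses*. For $\alpha\subseteq\beta$, the *interval* $[\alpha,\beta]$ is the set of addresses $\gamma$ with $\alpha\subseteq\gamma\subseteq\beta$.

**Definition 5.1.** A *scheme of height $d\ge1$* consists of a finite poset $\Theta$ of *types*, a subposet $S\subseteq\Theta$ that is a tower of height $d$, and a set $Q$ of *labels* with
$$S\times2^N\subseteq Q\subseteq\Theta\times2^N.$$
Labels carry the product order, and we refer to the scheme as $Q$. For an interval $I$, let $Q_I$ be the set of labels with address in $I$. Projection to $S$ gives a map $\pi:\|S\times I\|\to\mathbb R^d\setminus\{0\}$.

- $Q$ *passes* on $I$ if the sphere $\|S\times\{\gamma\}\|$ is null-homotopic in $\|Q_I\|$, where $\gamma\in I$. By order homotopy, the choice of $\gamma$ does not matter.
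- $Q$ *fails* on $I$ if $\pi$ extends to a continuous map $\|Q_I\|\to\mathbb R^d\setminus\{0\}$.

These conditions exclude each other. We call $Q$ *decisive* if one of them holds on every interval.

A scheme of height 1 is always decisive. It passes if the two components of $\|S\times I\|$ lie in one component of $\|Q_I\|$, and it fails otherwise.

**Definition 5.2.** A *route* is a sequence of addresses $\alpha_0,\dots,\alpha_{4L}$ with $L\ge1$. Its *stops* are $\alpha_2,\alpha_6,\dots,\alpha_{4L-2}$. A *network* is a set of routes whose entries are all distinct, and in which two distinct entries are comparable if and only if they are consecutive in one route.

For instance, the route $2,12,1,13,3$ forms a network by itself, and its only stop is $1$. The stops of any network form an antichain.

**Theorem 5.3.** *Let $Q$ be a decisive scheme of height $d$, and let $\mathcal R$ be a network. There are decisive schemes $\operatorname{Up}(\mathcal R,Q)$ and $\operatorname{Down}(\mathcal R,Q)$, of height $d+2$ and with $|\Theta|+2d+9$ types, such that:*

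1. *$\operatorname{Up}(\mathcal R,Q)$ passes on $[\alpha,\beta]$ if and only if some route of $\mathcal R$ lies in $[\alpha,\beta]$ and $Q$ passes on $[F,\beta]$ for every stop $F$ of that route.*
2. *The same holds for $\operatorname{Down}(\mathcal R,Q)$, with $[\alpha,F]$ in place of $[F,\beta]$.*

*Each is obtained from $Q$ by adding labels of new types. The added labels, the new poset of types, and the new tower depend only on $\Theta$, $S$, and $\mathcal R$.*

*Proof.* Reversing the order on types and complementing addresses preserves order complexes, networks, passing, and failing. So it suffices to construct $Q'=\operatorname{Up}(\mathcal R,Q)$.

**Construction.** Add to $\Theta$ a copy $\bar S=\{\bar\sigma:\sigma\in S\}$ of the poset $S$, six *low* types $\mathsf s_0,\mathsf e_0,\mathsf s,\mathsf e,\mathsf c_0,\mathsf c_1$, and three further types $\mathsf u,\mathsf v,\mathsf w$. The order is generated by the orders on $\Theta$ and $\bar S$ and the following relations:

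- $\mathsf s_0<\mathsf s,\mathsf c_0,\mathsf c_1$ and $\mathsf e_0<\mathsf e,\mathsf c_0,\mathsf c_1$;
- $\mathsf c_0,\mathsf c_1<\mathsf v<\mathsf u$, and every low type is below both $\mathsf u$ and $\mathsf w$;
- $\mathsf v,\mathsf w<\theta$ for all $\theta\in\Theta$;
- $\mathsf u<\bar\sigma$ and $\sigma<\bar\sigma$ for all $\sigma\in S$.

Note that $\mathsf w$ is incomparable with $\mathsf u$ and $\mathsf v$, and that $\mathsf u$ is incomparable with every element of $\Theta$. The new tower $S'$ has levels $\{\mathsf s,\mathsf e\}$ and $\{\mathsf u,\mathsf w\}$, followed by those of $\bar S$.

To form $Q'$, add $S'\times2^N$ to $Q$. Then, for each route $\alpha_0,\dots,\alpha_{4L}$, add

- the labels $(\mathsf s_0,\alpha_0)$ and $(\mathsf e_0,\alpha_{4L})$;
- the labels $(\mathsf c_0,F)$, $(\mathsf c_1,F)$, and $(\mathsf v,F)$, for each stop $F$;
- the label $(\mathsf c_j,\alpha_i)$ for each entry $\alpha_i$ that is not a stop, where $j$ is the parity of the number of stops before it.

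Fix $I=[\alpha,\beta]$. We show that $Q'$ passes on $I$ if a route as in part 1 exists, and fails on $I$ otherwise.

**A suitable route exists.** Let $\Lambda$ be the sphere $\|(\{\mathsf u,\mathsf w\}\cup\bar S)\times\{\beta\}\|$. Each label $\ell\in Q'_I$ of low type spans a cone $\ell*\Lambda$ in $\|Q'_I\|$. Write $\ell\sim\ell'$ if the two cones, viewed as maps of a ball, are homotopic relative to $\Lambda$. This is an equivalence relation, and comparable labels of low type are equivalent. For incomparable labels, $\ell\sim\ell'$ means that the sphere $\{\ell,\ell'\}*\Lambda$ is null-homotopic.

Let $F$ be a stop of the route. We claim that $(\mathsf c_0,F)\sim(\mathsf c_1,F)$. In the corresponding sphere, make the replacements
$$(\mathsf u,\beta)\mapsto(\mathsf v,F),\qquad(\mathsf w,\beta)\mapsto(\mathsf w,F),\qquad(\bar\sigma,\beta)\mapsto(\sigma,\beta).$$
Each label is replaced by one below it, and the result is again a tower. By order homotopy, the sphere is homotopic to $O*\|S\times\{\beta\}\|$, where $O$ is the circle on the labels with address $F$ and types $\mathsf c_0,\mathsf c_1,\mathsf v,\mathsf w$.

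These four labels lie below all of $Q_{[F,\beta]}$. By assumption, $\|S\times\{\beta\}\|$ is null-homotopic in $\|Q_{[F,\beta]}\|$. Joining this homotopy with the identity of $O$ moves our sphere into a cone over $O$. This proves the claim.

Following the route now gives
$$(\mathsf s,\beta)\sim(\mathsf s_0,\alpha_0)\sim(\mathsf c_0,\alpha_0)\sim\cdots\sim(\mathsf e_0,\alpha_{4L})\sim(\mathsf e,\beta).$$
Hence $Q'$ passes on $I$.

**No suitable route exists.** Call a stop $F\in I$ *blocked* if $Q$ fails on $[F,\beta]$. Partition $Q'_I$ into four groups:

- $G_1$: labels of low type, and labels $(\mathsf v,F)$ with $F$ not blocked;
- $G_2$: labels of type $\mathsf u$, and labels $(\mathsf v,F)$ with $F$ blocked;
- $G_3$: labels of type $\mathsf w$;
- $G_4$: labels with type in $\Theta\cup\bar S$.

We claim that the comparability graph of $G_1$ has no path from type $\mathsf s$ to type $\mathsf e$. Otherwise, take a shortest one. Its interior consists of labels added for routes, starting with type $\mathsf s_0$ and ending with type $\mathsf e_0$. Comparable labels have comparable addresses. So these addresses walk along a single route from one end to the other, and that route lies in $I$.

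The two entries next to a stop $F$ carry one label each, of the incomparable types $\mathsf c_0$ and $\mathsf c_1$. To cross $F$, the path must therefore use $(\mathsf v,F)$. Thus no stop of the route is blocked. Since $Q$ is decisive, the route is suitable, a contradiction.

Consequently, there is a function $\epsilon:G_1\to\{\pm1\}$ that agrees on comparable labels, equals $1$ on type $\mathsf s$, and equals $-1$ on type $\mathsf e$. For a point $p=\sum p_\ell\,\ell$ of $\|Q'_I\|$, put
$$\epsilon(p)=\sum_{\ell\in G_1}\epsilon(\ell)p_\ell,\qquad\tau(p)=\sum_{\ell\in G_2}p_\ell,\qquad\omega(p)=\sum_{\ell\in G_3}p_\ell.$$
Let $p^+$ be obtained from $\sum_{\ell\in G_4}p_\ell\,\ell$ by replacing each type $\bar\sigma$ with $\sigma$. This replacement is order-preserving, so $p^+$ is a nonnegative multiple of a point of $\|Q_I\|$.

For each blocked $F$, choose an extension $\lambda_F:\|Q_{[F,\beta]}\|\to\mathbb R^d\setminus\{0\}$ of $\pi$. Extend $\pi$ and $\lambda_F$ homogeneously to nonnegative multiples of points. On the open set $\{\tau>0\}$, define $\lambda$ by two rules.

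- If the support of $p$ contains $(\mathsf v,F)$ with $F$ blocked, put $\lambda(p)=\lambda_F(p^+)$. Here $F$ is unique, and all addresses in $p^+$ lie in $[F,\beta]$.
- If the support contains a label of type $\mathsf u$, put $\lambda(p)=\pi(p^+)$. Here all labels from $G_4$ in the support have type in $\bar S$.

The rules are continuous on open sets and agree on overlaps, and $\lambda$ is bounded. So
$$\Phi=(\epsilon,\ 2\tau-1,\ \tau\lambda):\|Q'_I\|\to\mathbb R^{d+2}$$
is continuous, where $\tau\lambda$ means $0$ when $\tau=0$.

Suppose that $\Phi(p)=0$. As $\epsilon(p)=0$, the support of $p$ misses $G_1$. As $\tau(p)=\frac12$, it meets $G_2$, and so it misses $G_3$. The remaining weight lies on $G_4$. Then $\lambda(p)\ne0$, a contradiction. Thus $\Phi$ has no zeros.

On $\|S'\times I\|$, we have $\Phi(p)=(\epsilon,2\tau-1,\tau\pi(p^+))$. The projection of Definition 5.1 is $\pi'(p)=(\epsilon,\tau-\omega,\pi(p^+))$. Consider a convex combination of these vectors with positive weight on $\pi'(p)$. Its first and last components vanish only if $p$ is supported on $G_2$ alone or on $G_3$ alone. In those cases its middle component is $\pm1$.

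Hence $\Phi$ and $\pi'$ are homotopic as maps $\|S'\times I\|\to\mathbb R^{d+2}\setminus\{0\}$. By homotopy extension, $Q'$ fails on $I$. ∎

## 6 Reaching a positive fraction of all addresses

Three nested networks suffice to test a positive fraction of the addresses individually.

**Theorem 6.1.** *There is a constant $c_0>0$ such that every sufficiently large finite set $N$ admits a family $E\subseteq2^N\setminus\{N\}$ with $|E|\ge c_02^{|N|}$ and two triples of networks $(\mathcal R_1,\mathcal R_2,\mathcal R_3)$, called long and short, with the following property.*

*Let $Q$ be a decisive scheme and let $E_0\subseteq E$. Assume that, for every interval $I$ with $I\cap E=\{\xi\}$, the scheme $Q$ passes on $I$ if and only if $\xi\in E_0$. Put*
$$\widehat Q=\operatorname{Up}(\mathcal R_1,\operatorname{Up}(\mathcal R_2,\operatorname{Down}(\mathcal R_3,Q))).$$
*For the long triple, $\widehat Q$ passes on $[\emptyset,N]$ if and only if $E_0=E$. For the short triple, it does so if and only if $E_0\ne\emptyset$.*

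### 6.1 Two lemmas on set systems

The first lemma lets us write a color into a set by deleting boundedly many elements, so that sets of different colors are incomparable. It is our variant of the shadow theorem of [4].

**Lemma 6.2.** *For each integer $\gamma\ge1$, there is an integer $r=r(\gamma)\ge1$ with the following property. Let $Y$ be a set of sufficiently large size $m$, and suppose there are at most $m^\gamma$ colors. Then there are a family $\mathcal D\subseteq2^Y$ and sets $a(y,\kappa)\subseteq y$, one for each $y\in\mathcal D$ and each color $\kappa$, such that:*

1. *$|\mathcal D|\ge2^m/(2r+2)$, and all members of $\mathcal D$ have the same size modulo $r+1$;*
2. *$|a(y,\kappa)|=|y|-r$;*
3. *$a(y,\kappa)\subseteq a(y',\kappa')$ implies $\kappa=\kappa'$.*

*Proof.* We first handle $q$ colors with one deletion, for large $q$. Put $k=q^6$ and $h=\lceil2^k/q^3\rceil$, and take a ground set of size $k^3$. For each color, draw $h$ random $k$-tuples, with all entries independent and uniform in the ground set.

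By Chebyshev's inequality, all but a fraction $1/(4k)$ of the subsets $y$ have density $\delta=|y|/k^3$ within $1/k$ of $\frac12$. Fix such a set $y$ and a color $\kappa$. A tuple has exactly one entry in $y$ with probability
$$k\delta(1-\delta)^{k-1}\ge k2^{-k}(1-2/k)^k\ge k2^{-k}/10.$$
So some tuple of color $\kappa$ has this property, except with probability at most $e^{-q^3/10}$. Take the first such tuple, and delete that entry from $y$ to obtain $a(y,\kappa)$. The tuple then avoids $a(y,\kappa)$.

The set $a(y,\kappa)$ is independent of the tuples of other colors, and its complement has density at most $\frac12+\frac2k$. The probability that one of those tuples avoids it is at most
$$qh\,2^{-k}(1+4/k)^k\le2e^4/q^2.$$

Call $y$ *good* if, for every $\kappa$, the set $a(y,\kappa)$ is defined and is avoided only by tuples of color $\kappa$. By a union bound over colors, the expected fraction of good sets is $1-O(1/q)$. Fix tuples attaining this fraction. If $y,y'$ are good and $a(y,\kappa)\subseteq a(y',\kappa')$, then a tuple of color $\kappa'$ avoids $a(y,\kappa)$. Hence $\kappa=\kappa'$.

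For the general case, put $r=20\gamma$ and $q=\lfloor m^{1/19}\rfloor$. For large $m$, we have $rq^{18}\le m$ and $q^r\ge m^\gamma$. Choose $r$ disjoint blocks of size $q^{18}$ in $Y$, and encode the colors as distinct words of length $r$ over $q$ letters.

At least half of all sets $y$ are good in every block. For such $y$, make one deletion in each block, according to the corresponding letter of $\kappa$. This gives parts 2 and 3. Keeping the most common size modulo $r+1$ gives part 1. ∎

The second lemma produces networks with prescribed stops. Suppose that an antichain in $2^W$ is partitioned into nonempty lists. A list $F_1,\dots,F_L$ has $L+1$ *gaps*: one at each end and one between each two consecutive members. For each gap $g$, choose a *base* $\nu_g$ that is properly contained in each member adjacent to $g$. Two distinct gaps *conflict* if the base of one is contained in a member adjacent to the other.

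**Lemma 6.3.** *Let $V$ be disjoint from $W$. Suppose that every gap conflicts with fewer than $2^{\lfloor|V|/2\rfloor}$ gaps. Then there is a network in $2^{W\cup V}$ with one route for each list, having that list as its stops. Every entry of a route contains a base of its list, and every base of the list is the intersection of some entry with $W$.*

*Proof.* The two gaps adjacent to a member conflict, so $|V|\ge2$. At least $2^{\lfloor|V|/2\rfloor}$ subsets of $V$ have size $\lfloor|V|/2\rfloor$. Greedily assign one such subset $\mu_g$ to each gap, with conflicting gaps receiving different subsets. For a list with gaps $0,\dots,L$, take the route
$$\nu_0\cup\mu_0,\ \ F_1\cup\mu_0,\ \ F_1,\ \ F_1\cup\mu_1,\ \ \nu_1\cup\mu_1,\ \ F_2\cup\mu_1,\ \ F_2,\ \dots,\ F_L,\ \ F_L\cup\mu_L,\ \ \nu_L\cup\mu_L.$$
Consecutive entries are distinct and comparable.

No base contains a member of the antichain. Hence the only other entries containing a stop are its two neighbors.

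Now suppose that an entry belonging to a gap $g$ is contained in another entry. The latter meets $V$, so it belongs to a gap $g'$, and $\mu_g=\mu_{g'}$. Also, $\nu_g$ is contained in a member adjacent to $g'$. Therefore $g=g'$. Among the entries of one gap, the only containments are those of $\nu_g\cup\mu_g$ in its neighbors. ∎

**Remark 6.4.** Suppose that all members have the same size, all bases have $r$ fewer elements, and $|W|\le9m$. A base lies in at most $|W|^r$ members, and a member contains at most $|W|^r$ possible bases. Each member is adjacent to two gaps. So a gap has at most $2|W|^r+4|W|^{2r}$ conflicts, which is less than $m^{2r+1}$ for fixed $r$ and large $m$. Lemma 6.3 then applies whenever
$$|V|\ge2\ell_r,\qquad\text{where }\ell_r=\lceil(2r+1)\log_2m\rceil.$$

### 6.2 Constructing the three networks

*Proof of Theorem 6.1.* Put $m=\lfloor|N|/10\rfloor$, and split $N=X\sqcup Y\sqcup Z$ with $|X|=|Y|=m$. For large $N$, we have $8m\le|Z|\le9m$. Write addresses as triples $\xi=(x,y,z)$.

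Let $r=r(16)$ and $r'=r(8r+8)$ be the constants from Lemma 6.2. Choose disjoint sets $M,M'\subseteq Z$ with $|M|=4\ell_1$ and $|M'|=4\ell_r$. Give each address two colors:
$$\kappa(\xi)=(|x|,|y|,|z|,|z\cap M'|,z\cap M),\qquad\kappa'(\xi)=(|x|,|y|,|z|,z\cap M').$$
We have $2^{|M|}\le16m^{12}$ and $2^{|M'|}\le16m^{8r+4}$. So for large $m$, the two colors take at most $m^{16}$ and $m^{8r+8}$ values, respectively.

Apply Lemma 6.2 on $Y$ with the first colors, obtaining $\mathcal D_Y$ and sets $a(y,\kappa)$. Apply it on $X$ with the second colors, and take complements. This gives $\mathcal D_X$ and sets $b(x,\kappa')\supseteq x$ of size $|x|+r'$, again incomparable for different colors.

Let $\mathcal D_Z$ consist of the sets $z\subseteq Z$ that contain at most half of $M$, at most half of $M'$, and at least one element outside $M\cup M'$. Put
$$E=\mathcal D_X\times\mathcal D_Y\times\mathcal D_Z.$$
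Then $N\notin E$. Since $|\mathcal D_Z|\ge2^{|Z|}/8$, we may take $c_0=1/(32(r+1)(r'+1))$.

For $\xi=(x,y,z)\in E$, write $a_\xi=a(y,\kappa(\xi))$ and $b_\xi=b(x,\kappa'(\xi))$. The colors record sizes, so for $\xi,\zeta\in E$,
$$a_\xi\subseteq a_\zeta\ \Longrightarrow\ \kappa(\xi)=\kappa(\zeta)\text{ and }a_\xi=a_\zeta,\tag{3}$$
$$b_\xi\subseteq b_\zeta\ \Longrightarrow\ \kappa'(\xi)=\kappa'(\zeta)\text{ and }b_\xi=b_\zeta.\tag{4}$$
The stops of $\mathcal R_i$ will be the distinct addresses $F_i(\xi)$, where
$$F_1(\xi)=(x,a_\xi,\emptyset),\qquad F_2(\xi)=(x,a_\xi,z),\qquad F_3(\xi)=(b_\xi,y,z).$$
We describe the lists for the long triple. For the short triple, split every list into lists of length one and choose bases by the same rules.

**The network $\mathcal R_1$.** By (3), the distinct pairs $(x,a_\xi)$ form an antichain in $2^{X\cup Y}$. It has more than one member, so no member is empty. Put all members in one list, and let every base be empty. In either version there are at most $2^{2m+1}<2^{4m}$ gaps. Apply Lemma 6.3 with $W=X\cup Y$ and $V=Z$.

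**The network $\mathcal R_2$.** Fix a pair $(x,a)$ in this antichain. By (3), it determines $\kappa$. The triple $(x,a,z)$ equals some $F_2(\xi)$ exactly when $|z|$, $|z\cap M'|$, and $z\cap M$ have the values recorded in $\kappa$. Thus $z\setminus M$ ranges over all unions of a subset of $M'$ of one fixed size and a subset of $Z\setminus(M\cup M')$ of another fixed, positive size.

The subsets of a given size of any finite set can be listed so that consecutive ones differ by exchanging one element. This is the revolving-door order [13]. Run through one factor in this order while sweeping back and forth through the other. We obtain such a listing of the sets $z\setminus M$.

For an inner gap, take as base the intersection of the adjacent members. For an end gap, delete any one element of the adjacent member. By Remark 6.4, Lemma 6.3 applies with $W=Z\setminus M$ and $V=M\setminus z$. Add the fixed set $x\cup a\cup(z\cap M)$ to every entry.

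Entries for different pairs $(x,a)$ are incomparable, so all these routes together form a network $\mathcal R_2$. The routes lying in $[(x,a,\emptyset),N]$ are exactly those built for $(x,a)$.

**The network $\mathcal R_3$.** Fix a pair $(b,z)$ that occurs as the first and third parts of some $F_3(\xi)$. By (4), $b$ determines $\kappa'$, and together with $z$ this determines $\kappa$. The triple $(b,y,z)$ equals some $F_3(\xi)$ exactly when $y\in\mathcal D_Y$ has the recorded size.

Group these sets $y$ into lists according to the value of $a(y,\kappa)$. Use that value as the base of every gap of the list. By Remark 6.4, Lemma 6.3 applies with $W=Y$ and $V=M'\setminus z$. Add $b\cup z$ to every entry.

Suppose that an entry for $(b,z)$ is contained in an entry for $(b',z')$. By (4), we have $b=b'$, $|z|=|z'|$, and $z\cap M'=z'\cap M'$. Also $z\setminus M'\subseteq z'\setminus M'$, so $z=z'$. Hence these routes together form a network $\mathcal R_3$.

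**The intervals that are tested.** Let $F=(x,a,z)$ be a stop of $\mathcal R_2$, and let $\kappa$ be the color determined by $a$. Put
$$E_F=\{\xi\in E:F_2(\xi)=F\}=\{(x,y,z):y\in\mathcal D_Y,\ a(y,\kappa)=a\}.$$
For each $\xi\in E_F$, the route of $\mathcal R_3$ through $F_3(\xi)$ lies in $[F,N]$, because all its entries contain $b_\xi\cup a\cup z$.

Conversely, consider any route of $\mathcal R_3$ lying in $[F,N]$. Say it was built for $(b',z')$ and has base $a'$. One entry has $Y$-part $a'$, so $a\subseteq a'$. By (3), $a'=a$ and the route was built with the color $\kappa$. Its stops contain $F$, so the recorded sizes give
$$z'=z,\qquad x\subseteq b',\qquad|b'|=|x|+r'.$$
Every stop of this route therefore has the form $(b',y,z)$ with $(x,y,z)\in E_F$. In the long version, every element of $E_F$ occurs in this way on the route. Moreover,
$$[F,(b',y,z)]\cap E=\{(x,y,z)\}.\tag{5}$$
Indeed, the congruences in Lemma 6.2(1) show that $x$ is the only member of $\mathcal D_X$ in $[x,b']$, and that $y$ is the only member of $\mathcal D_Y$ in $[a,y]$.

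By (5) and Theorem 5.3, in the long version $\operatorname{Down}(\mathcal R_3,Q)$ passes on $[F,N]$ exactly when $E_F\subseteq E_0$. In the short version it passes exactly when $E_F\cap E_0\ne\emptyset$.

Now apply Theorem 5.3 to $\mathcal R_2$ and $\mathcal R_1$. In the long version, $\widehat Q$ passes on $[\emptyset,N]$ exactly when this condition holds at every stop $F$ of $\mathcal R_2$. In the short version, it passes exactly when the condition holds at some stop. The sets $E_F$ partition $E$, so the theorem follows. ∎

### 6.3 Returning to codes

*Proof of Theorem 3.2.* Let $|N|=n-63$, take $E$ from Theorem 6.1, and put $k=|E|$ and $c=2^{-63}c_0$.

Start with five types $\mathsf p,\mathsf q,\mathsf h,\mathsf g_1,\mathsf g_2$ and the tower $\{\mathsf p,\mathsf q\}$. For $\Gamma\subseteq\{\mathsf g_1,\mathsf g_2\}\times E$, let
$$Q_\Gamma=(\{\mathsf p,\mathsf q,\mathsf h\}\times2^N)\cup\Gamma.$$
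We order the types in one of two ways. In either case the scheme has height 1, so it is decisive. Let $I$ be an interval with $I\cap E=\{\xi\}$.

- For part 1, put each of $\mathsf p,\mathsf q,\mathsf h$ below both $\mathsf g_1$ and $\mathsf g_2$, and use the long triple. Then $Q_\Gamma$ passes on $I$ exactly when $\Gamma$ contains at least one of $(\mathsf g_1,\xi)$ and $(\mathsf g_2,\xi)$.
- For part 2, put $\mathsf p,\mathsf h<\mathsf g_1$ and $\mathsf h,\mathsf q<\mathsf g_2$, and use the short triple. Then $Q_\Gamma$ passes on $I$ exactly when $\Gamma$ contains both labels.

The scheme $\widehat{Q_\Gamma}=\widehat{Q_\emptyset}\cup\Gamma$ has a tower $S$ of height 7 and a poset $\Theta$ of $5+11+15+19=50$ types. By Theorem 6.1, it passes on $[\emptyset,N]$ exactly when $\Gamma$ meets every pair $\{(\mathsf g_1,\xi),(\mathsf g_2,\xi)\}$ in part 1, or contains one such pair in part 2.

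Put $B=\Theta\sqcup N$, so that $|B|=n-13$. Regard labels as subsets of $B$ through the order embedding
$$(\theta,\alpha)\mapsto\{\theta'\in\Theta:\theta'\le\theta\}\cup\alpha.$$

Let $A=\{j_1,\dots,j_8\}$. Define $\iota:P_A\to S\times\{N\}$ by sending $J$ to the first element of level $|J|$ if $J=\{j_1,\dots,j_{|J|}\}$, and to the second element otherwise. This map is order-preserving, and it induces a simplicial map between 6-spheres. Exactly one maximal chain maps onto the chain of first elements. So the map has degree $\pm1$ and is a homotopy equivalence.

By Theorem 4.1, $\mathcal C(\widehat{Q_\Gamma},\iota)$ is a code on $\Delta_n$ with no local obstructions. It is convex if and only if $\widehat{Q_\Gamma}$ passes on $[\emptyset,N]$.

Finally, a label $\rho\in\Gamma$ has address different from $N$. It therefore contains $\iota(J)$ only for $J=\emptyset$, and contributes exactly one codeword:
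$$\mathcal C(\widehat{Q_\Gamma},\iota)=\mathcal C(\widehat{Q_\emptyset},\iota)\ \sqcup\ \{345\cup\rho:\rho\in\Gamma\}.$$
In each of the two cases, the code $\mathcal C(\widehat{Q_\emptyset},\iota)$ and the $k$ pairs of codewords indexed by $E$ have the required property. ∎

## 7 Discussion

Monotonicity allows the convex codes on a complex to be described by listing either the minimal convex codes or the minimal obstructions. For $\Delta_n$ and large $n$, each list is at least as long as a fixed positive power of the number of all codes. Any short classification must therefore describe these objects implicitly, even when the number of facets is bounded.

The complex $\Delta_n$ is explicit, but the codes depend on a random choice, and our constant $c$ is very small. If $f(n)$ is the largest number of minimal convex codes of a complex on $n$ vertices, does $2^{-n}\log_2f(n)$ converge? Can its limit be 1?

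Next, three facets force uniqueness [9], while 32 facets allow $2^{\Theta(2^n)}$ minimal convex codes. We do not know the least number of facets for which this growth occurs.

Finally, all of our results concern open sets. For closed convex sets, monotonicity fails [5], already on the complex $\Delta(\mathcal C^\star)$ [12]. Minimal codes then no longer determine the rest, but one can still ask how many there can be.
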